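# A SHORT CONVERGENCE PROOF FOR THE PRIMAL-DUAL METHOD ON A NETWORK WITH INTEGRAL CAPACITIES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Suppose that $K$ units of a commodity must be carried at least cost through a network of $n$ nodes, whose arcs have integral capacities and nonnegative unit costs. Fujisawa [1] adapted the primal-dual method of Ford and Fulkerson [2] to this problem. His main result (Lemmas 14 and 17 of [1]) is that, for integral costs, the method always stops. It finds a cheapest flow if the requirement can be met, and it signals infeasibility by an infinite dual step otherwise.

We prove this result from one inequality and one counter. The inequality justifies both ways of stopping. The counter shows that the method stops within $nK$ steps, whether or not the problem is feasible. The costs may be any nonnegative real numbers, and no theorem on flows or linear programs is assumed.

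The underlying ideas are classical, and the closest earlier treatment is that of Ford and Fulkerson [3, Chapter III]. The simplification lies in what can be left out. Sources and comparisons are given in the conclusions.

## FORMULATION OF THE PROBLEM

The nodes are $1,\dots,n$, with source $1$ and sink $n\ne1$. An arc is an ordered pair $ij$ of distinct nodes, and both $ij$ and $ji$ may be present. Each arc has a real cost $d_{ij}\ge0$ and a capacity $c_{ij}$, which is a positive integer or $\infty$. The capacities of the arcs leaving the source have a finite sum $K$.

A *flow* $x$ assigns real numbers $0\le x_{ij}\le c_{ij}$ to the arcs so that the net outflow vanishes at every node other than $1$ and $n$. Its *value* $v(x)$ is the net outflow at $1$. Thus $v(x)\le K$, and the net outflow at $n$ is $-v(x)$. The problem is to minimize

$$d(x)=\sum_{ij}d_{ij}x_{ij}$$

over the flows of value $K$. It is *feasible* if such a flow exists.

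This covers several sources and sinks whose supplies and demands each total $K$. Join a new source to the sources, and the sinks to a new sink, by arcs of cost zero with the supplies and demands as capacities. A flow then has value $K$ exactly when it fills all the new arcs.

## DUAL VARIABLES

Given a flow $x$ and a real number $\alpha_i$ for each node, put

$$r_{ij}=d_{ij}-\alpha_i+\alpha_j .$$

Each arc $ij$ offers two *moves*, the usual residual arcs:

- The forward move goes from $i$ to $j$. It has *length* $r_{ij}$ and *room* $c_{ij}-x_{ij}$. Sending an amount along it increases $x_{ij}$ by that amount.
- The backward move goes from $j$ to $i$. It has length $-r_{ij}$ and room $x_{ij}$. Sending an amount along it decreases $x_{ij}$ by that amount.

A move is *open* if its room is positive. The pair $(x,\alpha)$ is *compatible* if no open move has negative length.

**Lemma 1.** If $(x,\alpha)$ is compatible, then every flow $y$ satisfies

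$$d(y)-d(x)\ \ge\ (\alpha_1-\alpha_n)\bigl(v(y)-v(x)\bigr). \tag{1}$$

*Proof.* If $y_{ij}>x_{ij}$, the forward move is open, so $r_{ij}\ge0$. If $y_{ij}<x_{ij}$, the backward move is open, so $r_{ij}\le0$. Hence

$$\sum_{ij}(d_{ij}-\alpha_i+\alpha_j)(y_{ij}-x_{ij})\ge0 .$$

The coefficient of $-\alpha_i$ in this sum is the net outflow of $y-x$ at $i$. It equals $v(y)-v(x)$ at the source, its negative at the sink, and zero elsewhere. (Q.E.D.)

## NEW FLOW

Let $a_{ij}$ be the total room of the moves of length zero from $i$ to $j$. There are at most two such moves, one forward and one backward. A path of distinct nodes is *tight* if $a_{ij}>0$ whenever $j$ follows $i$ on it. Let $S$ be the set of nodes reached from $1$ by tight paths, including $1$ itself.

If $n\in S$, an *augmentation* is made as follows. Choose any tight path from $1$ to $n$, and let $h$ be the least $a_{ij}$ along it. Send $h$ units from each node of the path to the next by moves of length zero, using as much of the forward room as possible first.

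**Lemma 2.** If $(x,\alpha)$ is compatible and $x$ is integral, an augmentation gives an integral flow of value at least $v(x)+1$ and preserves compatibility.

*Proof.* Rooms are integers or $\infty$, and those of moves leaving the source are finite. So $h$ is a positive integer. No room is exceeded, and every inner node of the path receives and sends $h$ units. The result is therefore an integral flow of value $v(x)+h$. Only arcs with $r_{ij}=0$ are altered, and neither move of such an arc has negative length. (Q.E.D.)

## NEW DUAL VARIABLES

If $n\notin S$, let $k$ be the least length of an open move leaving $S$, with $k=\infty$ if there is none. To *raise $S$ by $t$* is to add $t$ to $\alpha_i$ for every $i\in S$.

**Lemma 3.** Let $(x,\alpha)$ be compatible and $n\notin S$. Raising $S$ by a real number $t$ with $0\le t\le k$ preserves compatibility. If $t=k<\infty$, the new set $S$ strictly contains the old one.

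*Proof.* Only moves leaving $S$ become shorter. They lose $t$, and the open ones had length at least $k$. This proves the first assertion.

Moves within $S$ keep their lengths, so every tight path from $1$ remains tight. If $t=k$, an open move leaving $S$ acquires length zero, and its end node joins $S$. (Q.E.D.)

## COMPUTATIONAL PROCEDURE AND ITS CONVERGENCE

Start with $x=0$ and any $\alpha$ for which all $r_{ij}\ge0$, for example $\alpha=0$. Repeatedly apply the first of the following rules that is applicable.

1. If $v(x)=K$, stop.
2. If $n\in S$, augment.
3. If $k=\infty$, stop.
4. Raise $S$ by $k$.

A *step* is an application of rule 2 or rule 4. This is Fujisawa's method with its redundant variables removed, as the next section verifies.

**Theorem.** Let the costs be nonnegative reals and the capacities be positive integers or $\infty$, with finite total $K$ on the arcs leaving the source. However the paths are chosen, the procedure stops after at most $nK$ steps. The final flow is integral, has the greatest value of any flow, and is cheapest among all flows of that value. In particular, the procedure ends with an optimal solution if the problem is feasible, and with $k=\infty$ if it is not.

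*Proof.* The starting pair is compatible. By Lemmas 2 and 3, the pair stays compatible and the flow stays integral.

Every step increases the integer

$$n\,v(x)+|S|. \tag{2}$$

Indeed, an augmentation adds at least $n$ to the first term and removes at most $n-1$ from the second, while a raise keeps the first term and increases the second. Before any step we have $0\le v(x)\le K-1$, so (2) lies between $1$ and $nK$. Hence there are at most $nK$ steps.

By (1), the final flow $x$ is cheapest among flows of its value. If $v(x)=K$, no flow has greater value. Otherwise $k=\infty$. Since $1\in S$ and $n\notin S$, Lemma 3 then makes $\alpha_1-\alpha_n$ arbitrarily large while keeping compatibility with the same $x$. The left side of (1) does not depend on $\alpha$, so $v(y)\le v(x)$ for every flow $y$. (Q.E.D.)

## FUJISAWA'S FORM OF THE RULES

This section translates notation, to show that the theorem applies to the very method of [1].

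That method starts as above, but also carries numbers $\gamma_{ij}$, initially zero. It uses the sets

$$A=\{ij:\gamma_{ij}<0\},\qquad B=\{ij:\gamma_{ij}=r_{ij}=0\},\qquad C=A\cup B,$$

and puts $c'_{ij}=c_{ij}$ on $C$ and $c'_{ij}=0$ elsewhere. A pair that is not an arc has $c_{ij}=x_{ij}=\gamma_{ij}=0$ and $d_{ij}=r_{ij}=\infty$. The rules, formulas (16), (18), (19) and (23) of [1], are these.

**(I)** Beginning at the source, a label passes from $i$ to an unlabelled $j$ if $c'_{ij}-x_{ij}+x_{ji}>0$ and at least one of $ij$, $ji$ lies in $B$. If the sink is labelled, let $h$ be the least of these quantities on the path found. For each pair $ij$ of the path, $x_{ij}$ gains $\min(h,c_{ij}-x_{ij})$ if $ij\in B$, and nothing otherwise. The remainder of $h$ is subtracted from $x_{ji}$.

**(II)** If the sink cannot be labelled, stop if $v(x)=K$. Otherwise let $S$ be the labelled set. Let $k$ be the least of the numbers $r_{ij}-\gamma_{ij}$ for $ij\notin C$ leaving $S$ and $|\gamma_{ij}|$ for $ij\in A$ entering $S$.\* Stop if $k=\infty$. Otherwise raise $S$ by $k$, subtract $k$ from $\gamma_{ij}$ on the arcs of $C$ leaving $S$, and add $k$ to $\gamma_{ij}$ on the arcs of $A$ entering $S$.

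**Lemma 4.** Every run of (I) and (II) is a run of rules 1–4, and $\gamma_{ij}=\min(0,r_{ij})$ throughout.

*Proof.* The formula holds at the start. Suppose both assertions hold so far. Then $(x,\alpha)$ is compatible, and $A$, $B$ and the complement of $C$ are the sets where $r_{ij}$ is negative, zero and positive, respectively.

We have $r_{ij}+r_{ji}=d_{ij}+d_{ji}\ge0$. So if one of $ij$, $ji$ lies in $B$, the other either lies in $B$ or has $r>0$, and in the latter case its $c'$ and $x$ vanish. Thus $c'_{ij}-x_{ij}+x_{ji}=a_{ij}$. If neither lies in $B$, then $a_{ij}=0$. Hence (I) searches for a tight path to the sink and augments along it. When $v(x)=K$ there is no such path, by Lemma 2, and both procedures stop.

The finite numbers compared in (II) are the positive lengths of moves leaving $S$. An open move leaving $S$ has positive length, by compatibility and the definition of $S$. Conversely, a move of positive length is open: its opposite has negative length and so no room, while their rooms total $c_{ij}>0$. The two definitions of $k$ therefore agree.

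Finally, by the choice of $k$, the raise takes no $r_{ij}$ from positive to negative or from negative to positive. So $\min(0,r_{ij})$ loses $k$ on the arcs of $C$ leaving $S$, gains $k$ on the arcs of $A$ entering $S$, and is otherwise unchanged. This is the rule for $\gamma_{ij}$. (Q.E.D.)

\* The first minimum in (23c) of [1] must be read over the complement of $C$, as in (35) there. On $C$ all its terms vanish.

## CONCLUSIONS

The theorem and Lemma 4 give Fujisawa's result in full, including his remark on infinite capacities. His proof has seventeen lemmas and a table of twelve cases. It shows by a cut computation that each restricted flow is maximal, calculates the increase of a dual objective, and gives a second termination argument for infeasible problems. The counter (2) makes all three unnecessary. Since no increase of an objective has to be bounded below, the costs need not be integral.

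The ingredients come from earlier work:

- Lemma 1 is weak duality. It says that $x$ maximizes $p\,v-d$ for $p=\alpha_1-\alpha_n$, which is the formulation of Ford and Fulkerson [3], [4].
- Compatibility is complementary slackness, in the residual form used by Tomizawa [5] and by Edmonds and Karp [6]. Preserving it by alternate changes of flows and potentials is also central to Minty [7] and Fulkerson [8].
- Termination through growth of the labelled set is familiar from the Hungarian and out-of-kilter methods [3], [8]. Fujisawa's Lemma 15 gives the inclusion without its strictness.
- Deducing infeasibility from an unbounded dual step already occurs in [1].

The later accounts known to me, such as [3], [8], [9] and [10], each use at least one further tool: a dual objective, a count of the flow across a cut, shortest-path distances, or flow decomposition. The recent machine-checked treatment of the related successive shortest path method [11] develops cut lemmas, circulation decomposition and the negative-cycle criterion. The authors of [12] suggest that primal-dual reasoning could simplify such proofs.

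The proof above uses none of these tools. Its only summation argument is Lemma 1, which gives both least cost and greatest value. The saving over [1] is large. The saving over the best textbook primal-dual proofs is modest, and comes from omitting arguments rather than from a new principle.

The bound $nK$ is not polynomial in the length of the input, and nothing is asserted for irrational capacities.
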